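\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{de}{Definition}[section]
\newtheorem{lem}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{prop}[de]{Proposition}

\newcommand{\Ps}{\mathcal{P}}
\newcommand{\expect}{\mathbb{E}}
\DeclareMathOperator{\perf}{perf}
\DeclareMathOperator{\stat}{stat}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\kolm}{kolm}

\title{Almost-perfect secret sharing can be made perfect\\ at polynomial cost in share size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a perfect secret sharing scheme, authorized groups never fail and forbidden
groups learn nothing. We show that these exact requirements increase the share
size only by a factor polynomial in the number $n$ of participants, even for a
one-bit secret. If an access structure has a scheme for one bit with $S$-bit
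shares, and with error and statistical leak at most $1/10$, then it has a perfect
scheme with shares of $O(Sn^2\log n)$ bits. The same conclusion follows from a
single tuple of $S$-bit strings in which, given the access structure, the
conditional Kolmogorov complexity of the secret is larger by $c\log(nS)$ for
forbidden groups than for authorized ones, where $c$ is a large constant. These
conversions do not bound the running time. However, if the initial scheme has an
efficient dealer and no reconstruction error, we also obtain a perfect scheme of
polynomial size whose dealer runs in expected polynomial time.
\end{abstract}

\section{Share size: a reminder}

Suppose that a bit must be shared among $n$ people so that any two of them can
recover it and no single one learns anything. Over the field with $16$ elements,
take a random line whose value at $0$ is the secret. Give each person a random
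nonzero point and the value of the line there. A share has eight bits, and two
people fail only if they got the same point, which has probability $1/15$. If
failure is not allowed, shares of $\log n$ bits are necessary (a theorem of
Kilian and Nisan, see~\cite{BGK}). So exactness has a price, and we want to know
how high it can be.

Let $\Ps=\{1,\ldots,n\}$, $n\ge2$, be the set of \emph{participants}. An
\emph{access structure} is an upward-closed family $\Gamma$ of subsets of $\Ps$
with $\Ps\in\Gamma$ and $\emptyset\notin\Gamma$. Its members are the
\emph{authorized} groups, and all other groups are \emph{forbidden}. We write
$x_C$ for the restriction of a tuple $x$ to a group $C$. Logarithms are binary.

A \emph{scheme of size $S$} is a pair of distributions $\mu_0,\mu_1$ on
$n$-tuples of $S$-bit strings. To share a bit $s$, the dealer draws $x$ from
$\mu_s$ and gives $x_i$ to participant $i$. The scheme has
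\begin{itemize}
\item \emph{error} at most $\delta$ if each authorized $A$ has a decoder $D_A$
with $\Pr_{x\sim\mu_s}[D_A(x_A)\ne s]\le\delta$ for $s=0,1$;
\item \emph{leak} at most $\varepsilon$ if, for each forbidden $B$, the laws of
$x_B$ under $\mu_0$ and $\mu_1$ are at total variation distance at most
$\varepsilon$.
\end{itemize}
It is \emph{perfect} if it has no error and no leak. Perfect schemes for longer
secrets are defined in the same way.

Every access structure has a perfect scheme~\cite{ISN}, but the general
constructions have size exponential in $n$ (see~\cite{Wil} for lower bounds).
The basic question about a family of access structures is therefore whether it
has schemes of size polynomial in $n$. A different measure is the
\emph{information ratio}, the best number of share bits per secret bit when
$\Gamma$ is fixed and the secret may be arbitrarily long. A bound on this ratio
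does not by itself bound the size of any scheme.

\section{From nonperfect to perfect secret sharing}

Kaced~\cite{Kaced} studied schemes with small defects, measured by Shannon
entropy or by Kolmogorov complexity. He showed that the two measures lead to the
same asymptotic rates for a fixed access structure, and asked whether such
schemes can be essentially better than perfect ones. Jafari and
Khazaei~\cite{JK} proved that the usual nonperfect notions all have the same
information ratio. The comparison with perfect schemes is also raised
in~\cite{Csirmaz}. Recently Kapre~\cite{Kapre} attained the almost-entropic ratio
with perfect schemes for the spanning sets of almost-entropic matroids, and
Peng~\cite{Peng} treated all access structures. We know the latter work only from
the account in~\cite{Kapre}, and we regard the equality of the limiting ratios as
known.

We answer the question for share size, uniformly in $n$. Here nonperfect schemes
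have appeared to be stronger. Beimel and Ishai~\cite{BI} gave a statistical scheme
of polynomial size for an access structure conjectured to lie outside
$\mathrm{P/poly}$. Vaikuntanathan and Vasudevan~\cite{VV} gave such schemes for
structures derived from statistical zero-knowledge proofs with log-space verifiers
and simulators. For the related task of conditional disclosure of secrets,
Applebaum and Vasudevan~\cite{AV} separated perfect from imperfect protocols; as
in our first example, their lower bound is logarithmic in the number of
participants. To our knowledge, no general conversion to perfect schemes with
polynomial overhead was known.

\subsection{Definitions and main statement}

We use two weak notions of a scheme. Both ask only that authorized groups know a
little more than forbidden ones. The first is the partial security of~\cite{JK}.

\begin{de}
Random variables $(\varkappa,\sigma_1,\ldots,\sigma_n)$ with finite ranges have
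\emph{gap} $g>0$ if $H(\varkappa|\sigma_B)\ge H(\varkappa|\sigma_A)+g$ for all
$A\in\Gamma$ and $B\notin\Gamma$.
\end{de}

For example, an $(\varepsilon_1,\varepsilon_2)$-nonperfect scheme in the sense
of~\cite{Kaced}, with $\varepsilon_1+\varepsilon_2<1$, has gap
$(1-\varepsilon_1-\varepsilon_2)H(\varkappa)$.

\begin{de}
Binary strings $(s,a_1,\ldots,a_n)$ have \emph{Kolmogorov gap} $g$ if
$K(s|a_B,\Gamma)\ge K(s|a_A,\Gamma)+g$ for all $A\in\Gamma$ and $B\notin\Gamma$.
Here $K$ is plain complexity, $a_C$ is the list of pairs $(i,a_i)$ with $i\in C$,
and $\Gamma$ is given as a list of groups.
\end{de}

Fix a large enough constant $c$, depending only on the universal machine. We
attach four numbers to $\Gamma$. Each is the least positive integer $S$ for which
the following object exists:
\begin{itemize}
\item $\perf(\Gamma)$: a perfect scheme of size $S$;
\item $\stat(\Gamma)$: a scheme of size $S$ with error and leak at most $1/10$;
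\item $\ent(\Gamma)$: random variables with gap $1$, where $\varkappa$ is an
$S$-bit string and all $H(\sigma_i)\le S$;
\item $\kolm(\Gamma)$: a tuple of $S$-bit strings with Kolmogorov gap $c\log(nS)$.
\end{itemize}

\begin{theo}\label{main}
Each of these four numbers is bounded by a fixed polynomial in $n$ and any one of
the others. More precisely, with constants independent of $n$ and $\Gamma$,
$$
\perf=O(n^2\log n\cdot\stat),\qquad
\perf=O(n^3\log n\cdot\ent^4),\qquad
\perf=O(n^2\log n\cdot\kolm),
$$
while $\stat\le\perf$, $\ent\le\perf$ and $\kolm=O((n+\log\perf)\cdot\perf)$.
\end{theo}

In particular, the access structures with statistical schemes in~\cite{BI,VV}
have perfect schemes of polynomial size. In the other direction, any
superpolynomial lower bound for perfect schemes holds for the three other notions
too, even if its proof depends on exact independence.

The main step is Theorem~\ref{compiler}, which also bounds the randomness of the
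dealer. Theorem~\ref{efficient} deals with running time. Theorem~\ref{main} is
then proved in Sections~\ref{sec:gap} and~\ref{sec:kolm}, and
Section~\ref{sec:scaling} gives a version for long secrets.

\subsection{Removing a small leak}

Throughout, $\tau=(16n)^{-n}$.

\begin{theo}\label{compiler}
If $\Gamma$ has a scheme of size $S$ with error and leak at most $\tau$, then it
has a perfect scheme of size $(2n-1)(S+1)$ in which the shares are a function of
the secret and of $O(n^2S)$ fair coins.
\end{theo}

It matters that $\tau$ does not depend on $S$: this is why repetition can bring
the defects below $\tau$.

\medskip
\emph{Idea of the proof:} The error can be removed by conditioning. The leak can
be removed by adding a small signed measure, as is done for almost $k$-wise
independence~\cite{AGM}, but this brings the error back. (A similar difficulty
with dual polynomials is treated in~\cite{BCHTV}.) We enlarge the shares so that
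\emph{any} view of a forbidden group can be completed to a correct sharing of
either secret. A view that is too frequent under one secret can then be produced
on purpose under the other. This repair causes a smaller leak of its own, which
we repair in turn, and so on forever. All repairs reuse the same space.

\medskip
Let $\Sigma=\{0,1\}^S$. A \emph{table} is an $n\times n$ matrix $M$ with entries
in $\Sigma\cup\{\bot\}$, and $M[C]$ is its submatrix with rows and columns in $C$.
To \emph{deal} a table, encode each entry by $S+1$ bits. Give $M_{ii}$ to $i$. For
$i\ne j$, give a fresh random string to $i$, and its \textsc{xor} with $M_{ij}$ to
$j$. Each participant gets $(2n-1)(S+1)$ bits. A group $C$ can compute $M[C]$, and
the distribution of its view depends only on $M[C]$.

For a forbidden $B$ and $x\in\Sigma^n$, define the \emph{patched} table
$M\circ(B,x)$ by
$$
(M\circ(B,x))_{ij}=
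\begin{cases}
M_{ij}&\text{if } i\in B,\ j\in B,\\
\bot&\text{if } i\in B,\ j\notin B,\\
x_j&\text{if } i\notin B.
\end{cases}
$$
A table is \emph{valid for $s$} if it has this form and $D_A(x_A)=s$ for all
$A\in\Gamma$. An authorized group $A$ can read $s$ from a valid table. Indeed,
$A\not\subseteq B$, so the rows of its submatrix that contain no $\bot$ are exactly
those indexed by the nonempty set $A\setminus B$. Each of them equals $x_A$.

We work with signed measures on finite sets, with the $\ell_1$ norm, and identify
a point with the unit mass at that point. Let $\pi_C$ denote the marginal on $C$,
that is, the image under $M\mapsto M[C]$ or $x\mapsto x_C$. Write
$\psi\equiv\psi'$ if $\pi_C\psi=\pi_C\psi'$ for every forbidden $C$. The case
$C=\emptyset$ says that the total masses agree.

For signed measures $\psi$ on tables and $\alpha$ on $\Sigma^n$, let
$T^\alpha_B\psi$ be the image of $\psi\otimes\alpha$ under
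$(M,x)\mapsto M\circ(B,x)$. The definition of a patch gives two properties.
\begin{itemize}
\item[(P1)] If $\alpha$ has total mass $1$, then $\pi_BT^\alpha_B\psi=\pi_B\psi$.
\item[(P2)] For every $C\subseteq\Ps$, the measure $\pi_CT^\alpha_B\psi$ is a
bilinear function of $\pi_{B\cap C}\psi$ and $\pi_C\alpha$. In particular,
$T_B^\alpha\psi$ depends on $\psi$ only through $\pi_B\psi$.
\end{itemize}

A \emph{chain} is a sequence $C_1\subsetneq\cdots\subsetneq C_m$ of forbidden
groups, with $m\ge1$. Put $C_{m+1}=\Ps$. A chain is determined by the function
that sends $i$ to the least $t$ with $i\in C_t$. So the number $J$ of chains is at
most $(n+1)^n$.

\begin{lem}\label{inversion}
For a probability distribution $\alpha$ on $\Sigma^n$, let
$$
L^\alpha=\sum_{\text{chains}}(-1)^{m-1}\,T^\alpha_{C_m}\cdots T^\alpha_{C_1}.
$$
Then $L^\alpha\psi\equiv\psi$ for every $\psi$. If $\psi\equiv0$, then
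$L^\alpha\psi=0$.
\end{lem}

\begin{proof}
The second assertion follows from (P2). For the first, let $\psi_B$ be the part of
$L^\alpha\psi$ that comes from chains ending at $B$. Then
$\psi_B=T^\alpha_B\bigl(\psi-\sum_{D\subsetneq B}\psi_D\bigr)$, so (P1) gives
\begin{equation}\label{local}
\sum_{D\subseteq B}\pi_B\psi_D=\pi_B\psi\qquad\text{for every forbidden }B.
\end{equation}
We show by induction on $|B|$ that $\pi_C\psi_B=0$ whenever $B\not\subseteq C$.
Let $E=B\cap C$, a proper subset of $B$. By the induction hypothesis
and~\eqref{local},
$$
\pi_E\Bigl(\psi-\sum_{D\subsetneq B}\psi_D\Bigr)
=\pi_E\psi-\sum_{D\subseteq E}\pi_E\psi_D=0,
$$
and (P2) gives $\pi_C\psi_B=0$. Hence, for forbidden $C$, we have
$\pi_CL^\alpha\psi=\sum_{D\subseteq C}\pi_C\psi_D=\pi_C\psi$.
\end{proof}

Now let $(\mu_0,\mu_1)$ have no error and leak at most $\varepsilon>0$, and suppose
that $\theta:=J\varepsilon\le1/2$. Put $\mu=(\mu_0+\mu_1)/2$ and
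$\Delta=(\mu_0-\mu_1)/2$. For each forbidden $C$, fix distributions
$\alpha^0_C,\alpha^1_C$ on $\Sigma^n$ such that
\begin{equation}\label{alpha}
\pi_C(\mu_0-\mu_1)=\varepsilon\,\pi_C(\alpha^0_C-\alpha^1_C).
\end{equation}
For instance, divide the positive and negative parts of the left side by
$\varepsilon$, put the missing mass on the all-zero tuple, and set the coordinates
outside $C$ to zero.

The following \emph{procedure} keeps a table $M$, a forbidden group $B$ and a
bit $s$.
\begin{enumerate}
\item Start with any distribution of $(M,B)$ and an independent uniform bit $s$.
\item Toss a coin that shows heads with probability $\theta$. On tails, go to
step~3. On heads, draw a uniform chain $C_1\subsetneq\cdots\subsetneq C_m$ and a
uniform bit $b$. Then draw independently $y\sim\alpha^b_{C_1}$ and
$x^1,\ldots,x^{m-1}\sim\mu$. Replace $(M,B,s)$ by
$$
\bigl(M\circ(B,y)\circ(C_1,x^1)\circ\cdots\circ(C_{m-1},x^{m-1}),\ \ C_m,\ \
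(b+m)\bmod 2\bigr),
$$
where patches are applied from left to right, and repeat step~2.
\item Draw $x\sim\mu_s$. Output the bit $s$ and the table $M\circ(B,x)$.
\end{enumerate}

\begin{lem}\label{procedure}
The output table is valid for the output bit. This bit is uniform, and it is
independent of the submatrix of any forbidden group.
\end{lem}

\begin{proof}
Validity follows from step~3, since the scheme has no error. Let $(M_t,B_t,s_t)$
be the state after $t$ replacements. Write $T_B$ for $T^\mu_B$, and define signed
measures of norm at most $1$ by
$$
u_t=\expect\bigl[(-1)^{s_t}\,T_{B_t}M_t\bigr],\qquad
v_t=\expect\bigl[T^\Delta_{B_t}M_t\bigr].
$$
We have $u_0=0$ by step~1. By step~2,
$$
u_{t+1}=\frac1J\sum_{\text{chains}}(-1)^m\,
\expect\Bigl[T_{C_m}\cdots T_{C_1}\,
T_{B_t}^{(\alpha^0_{C_1}-\alpha^1_{C_1})/2}M_t\Bigr].
$$
By (P2), the measure $T_{C_1}T_B^\beta M$ depends on $\beta$ only through
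$\pi_{C_1}\beta$. So \eqref{alpha} lets us replace the superscript by
$\Delta/\varepsilon$. Lemma~\ref{inversion} then gives
$$
\theta u_{t+1}=-L^\mu v_t\equiv-v_t.
$$
Let $\nu_s(M)$ be the probability that the output is $(s,M)$. The procedure makes
exactly $t$ replacements with probability $(1-\theta)\theta^t$, and
$(-1)^s\mu_s=(-1)^s\mu+\Delta$. Therefore
$$
\nu_0-\nu_1=(1-\theta)\sum_{t\ge0}\theta^t(u_t+v_t)
\equiv(1-\theta)\sum_{t\ge0}\bigl(\theta^tu_t-\theta^{t+1}u_{t+1}\bigr)
=(1-\theta)u_0=0.
$$
Thus every submatrix of a forbidden group occurs with the same probability
together with $s=0$ and together with $s=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compiler}]
Condition each $\mu_s$ on the event that all decoders output $s$. This moves
$\mu_s$ by at most $2^n\tau$ in total variation. The new scheme has no error, and
its leak is at most $(1+2^{n+1})\tau\le\frac12(n+1)^{-n}=:\varepsilon$. Run the
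procedure, starting from a uniform table and an independent uniform forbidden
group. By Lemma~\ref{procedure}, $\lambda_s=2\nu_s$ is a distribution on tables
valid for $s$, and $\lambda_0\equiv\lambda_1$. Dealing a table drawn from
$\lambda_s$ is a perfect scheme of the stated size.

To bound the number of coins we round the probabilities and correct the rounding
exactly. Let $Q\le2^{n^2(S+1)}$ be the number of tables, and let $x^*$ be a most
probable tuple under $\mu_0$. Considering only runs with no replacement, we see
that every table of the form $M\circ(B,x^*)$ has $\lambda_0$-probability at least
$\rho=2^{-1-n-nS}/Q$. Round each value of $\lambda_s$ up or down to a multiple of
$2^{-R}$, keeping the total equal to $1$, and call the result $\lambda'_s$. Its
support is contained in that of $\lambda_s$. Put
$$
\chi=L^{x^*}(\lambda'_0-\lambda'_1).
$$
The operator $L^{x^*}$ is a signed sum of $J$ images under deterministic maps. So
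the values of $\chi$ are multiples of $2^{-R}$, and $\chi$ is supported on tables
of the form $M\circ(B,x^*)$. Since $L^{x^*}(\lambda_0-\lambda_1)=0$, we have
$\|\chi\|\le2JQ2^{-R}$, which is at most $\rho$ for some $R=O(n^2S)$. Hence
$\lambda'_0-\chi$ is nonnegative and supported on tables valid for $0$. By
Lemma~\ref{inversion}, $\lambda'_0-\chi\equiv\lambda'_1$. Both are therefore
probability distributions, and each can be sampled with $R$ coins. Dealing the
table takes fewer than $n^2(S+1)$ further coins.
\end{proof}

The theorem also applies to a scheme that is already perfect, with arbitrary real
probabilities. Every $\Gamma$ thus has a perfect scheme of size
$O(n\perf(\Gamma))$ that uses $O(n^2\perf(\Gamma))$ fair coins.

\subsection{The running time of the dealer}

A replacement in step~2 may take exponential time. We can make it so rare that
this does not affect the expectation.

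\begin{theo}\label{efficient}
Suppose that $\Gamma$ has a scheme of size $S$ with no error and leak at most
$1/2$, whose shares are computed by a Boolean circuit from the secret and $r$ fair
coins. Let $k=r+\lceil n\log(n+1)\rceil+1$. Then $\Gamma$ has a perfect scheme of
size $O(nkS)$ whose dealer, given only that circuit, runs in expected time
polynomial in the size of the circuit. Reconstruction takes polynomial time and
$k$ calls to the original decoder.
\end{theo}

\begin{proof}
We amplify as in the \textsc{xor} lemma of~\cite{SV}. For a pair of distributions
$(\mu_0,\mu_1)$, define $\mu^\oplus_s$ by choosing $k$ random bits with parity $s$
and sampling independently from the $k$ corresponding distributions. Then
\begin{equation}\label{xor}
\mu^\oplus_0-\mu^\oplus_1=2^{1-k}(\mu_0-\mu_1)^{\otimes k}.
\end{equation}
Let $\beta^0_C,\beta^1_C$ be the distributions described after~\eqref{alpha}, for
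the original scheme and $\varepsilon=1/2$. By~\eqref{xor}, the amplified scheme
satisfies~\eqref{alpha} with $\varepsilon=2^{-k}$, if we take for
$(\alpha^0_C,\alpha^1_C)$ the amplification of $(\beta^0_C,\beta^1_C)$. The
amplified scheme has no error, and $\theta=J2^{-k}\le1/2$.

The dealer runs the procedure for the amplified scheme, starting from
$B=\emptyset$ and a fixed table. It deals the output table, and gives everybody the
\textsc{xor} of the output bit with the secret. By Lemma~\ref{procedure} this is a
perfect scheme. Its size and its decoders are as stated.

It remains to implement step~2. Draw a uniform integer in $[0,2^k)$. If it is at
least $(n+1)^n$, declare tails. Otherwise read it as a function
$\Ps\to\{1,\ldots,n+1\}$, and declare heads if this function encodes a chain. This
gives heads with probability exactly $\theta$, together with a uniform chain.

A group is forbidden if and only if its two marginals in the original scheme have
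intersecting supports. So, by evaluating the circuit on all its inputs and
sorting, we can test the chain and tabulate $\beta^0_{C_1},\beta^1_{C_1}$ in time
$2^r$ times a polynomial. Their probabilities are multiples of $2^{-r}$, so the
replacement can be sampled exactly within the same time bound. At each toss this
work is needed with probability at most $(n+1)^n2^{-k}\le2^{-r-1}$. The expected
number of tosses is at most $2$, and the remaining work is polynomial.
\end{proof}

\subsection{Schemes with an entropy gap}\label{sec:gap}

To reach the hypothesis of Theorem~\ref{compiler} we use the classical hashing
argument for wiretap channels (see~\cite{CK,HILL}, and~\cite{JK} for its connection
with secret sharing). We give the details because the dependence on $n$ matters.
Let $p(\varkappa|\sigma_C)$ be the random variable equal to the conditional
probability of the actual secret given the actual shares of $C$. Put
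$\eta=\tau/4$.

\begin{lem}\label{hash}
Let $\varkappa$ have $N$ bits and each $\sigma_i$ have $S$ bits. Suppose that, for
some $a\ge0$ and all $A\in\Gamma$, $B\notin\Gamma$,
$$
\Pr[\,p(\varkappa|\sigma_A)<2^{-a}\,]\le\eta,\qquad
\Pr[\,p(\varkappa|\sigma_B)>\eta^32^{-a}\,]\le\eta.
$$
Then $\perf(\Gamma)=O(n(S+N))$.
\end{lem}

\begin{proof}
Let $\ell=\lceil a+\log(1/\eta)\rceil$. The second hypothesis forces
$2^N\eta^32^{-a}\ge1/2$, so $\ell+1\le N$. Draw a uniform $z$ in the field with
$2^N$ elements. Give participant $i$ the share $\sigma_i$, the element $z$, the
first $\ell$ bits of $z\varkappa$, and the \textsc{xor} of the next bit with the
bit to be shared.

An authorized group lists the at most $2^a$ values of $\varkappa$ whose conditional
probability is at least $2^{-a}$, and picks one that matches the $\ell$ bits. The
error is at most $\eta+2^{a-\ell}\le2\eta$.

The leftover hash lemma~\cite{HILL} says the following. If a nonnegative measure
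has total mass at most $1$ and all point masses at most $p$, then its image under a
universal hash function with $d$ output bits is at expected $\ell_1$ distance at
most $\sqrt{2^dp}$ from the uniform measure of the same mass. For each value of
$\sigma_B$, apply this to the secrets of conditional probability at most
$\eta^32^{-a}$. The other secrets have total probability at most $\eta$. So the
$\ell+1$ bits are within total variation distance
$\eta+\frac12\sqrt{2^{\ell+1}\eta^32^{-a}}\le2\eta$ of being uniform and
independent of $(\sigma_B,z)$. The leak is at most $4\eta=\tau$, and
Theorem~\ref{compiler} applies.
\end{proof}

We also use Bernstein's inequality~\cite[Section~2.8]{Ver}. There is an absolute
constant $c_0>0$ such that, if $Z\ge0$ and $\expect\,2^{Z/N}\le2$, then independent
copies of $Z$ satisfy
\begin{equation}\label{bernstein}
\Pr\bigl[\,|Z_1+\cdots+Z_k-k\,\expect Z|>k\zeta\,\bigr]\le2e^{-c_0k\zeta^2/N^2}
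\qquad(0<\zeta\le N).
\end{equation}
For an $N$-bit secret this applies to $Z=-\log p(\varkappa|\sigma_C)$, whose mean
is $H(\varkappa|\sigma_C)$. Indeed $\expect\,2^Z\le2^N$, so $\expect\,2^{Z/N}\le2$
by Jensen's inequality.

\begin{prop}\label{gap}
If there are random variables with an $N$-bit secret, $S$-bit shares and gap $g$,
then $\perf(\Gamma)=O\bigl(n^2\log n\cdot(N/g)^2(S+N)\bigr)$.
\end{prop}

\begin{proof}
Let $h=\max_{A\in\Gamma}H(\varkappa|\sigma_A)$, and note that $g\le N$. Choose
$k=O((N/g)^2n\log n)$ such that the bound in~\eqref{bernstein} is at most $\eta$
for $\zeta=g/3$, and such that $kg/3\ge3\log(1/\eta)$. Then $k$ independent copies
of the variables satisfy the hypotheses of Lemma~\ref{hash} with $a=k(h+g/3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for $\stat$ and $\ent$]
A perfect scheme with a uniform secret bit shows that $\stat\le\perf$ and
$\ent\le\perf$.

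Take a scheme with error and leak at most $1/10$, and a uniform secret bit
$\varkappa$. Fano's inequality gives $H(\varkappa|\sigma_A)<1/2$ for authorized
$A$. The binary entropy of $p$ is at least $2\min(p,1-p)$, so
$H(\varkappa|\sigma_B)\ge9/10$ for forbidden $B$. Apply Proposition~\ref{gap} with
$N=1$ and $g=2/5$.

Now take variables that witness $\ent(\Gamma)=S$. Replace every value of $\sigma_i$
that has probability less than $2^{-2nS^2}$ by a new symbol $*$. The new shares fit
in $2nS^2+1$ bits. By Markov's inequality, each equals $*$ with probability at most
$1/(2nS)$. No conditional entropy of the secret decreases. A view that contains no
$*$ gives the same conditional distribution as before, and any other view leaves
entropy at most $S$. So no conditional entropy increases by more than $1/2$. Apply
Proposition~\ref{gap} with $N=S$ and $g=1/2$.
\end{proof}

\section{From Kolmogorov secret sharing to perfect schemes}\label{sec:kolm}

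In~\cite{Kaced}, a tuple of strings is turned into random variables by taking all
tuples with about the same complexity profile. A profile has exponentially many
entries, so this method is suited to fixed $n$. We use an online algorithm
instead. It either finds a distribution that hides the secret from all forbidden
groups, or gives some forbidden group a short description of the secret. The update
rule follows the method of online packing and covering~\cite{ABFP}, and the
rounding follows that of online set cover~\cite{AAABN}.

A \emph{cell} is a pair $e=(B,b)$, where $B$ is forbidden and $b$ is a tuple of
$S$-bit strings indexed by $B$. A tuple $t=(s,a_1,\ldots,a_n)$ of $S$-bit strings
\emph{meets} the cells $(B,a_B)$. Given a list $\Lambda(e)$ of strings for each
cell, we call $t$ \emph{covered} if $s\in\Lambda(e)$ for some cell $e$ that it
meets.

\begin{lem}\label{online}
There is an algorithm that takes $\Gamma$, $S$ and an integer $L\ge2$, reads the
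elements of a set $T$ of tuples one at a time, and appends strings to initially
empty lists $\Lambda(e)$. When all of $T$ has been read, at least one of the
following holds:
\begin{itemize}
\item[(a)] there is a distribution on $T$ under which no forbidden group $B$ can
guess $s$ from $a_B$ with probability greater than $8(n+2)/L$;
\item[(b)] every tuple of $T$ is covered, and every list has $O(n^2S^2L)$ elements.
\end{itemize}
\end{lem}

\begin{proof}
The number $U=2^{(n+1)(S+1)}$ bounds both the number of cells and the number of
possible tuples. Let $\gamma=\log(4U)$. We keep rational weights $y(e,s)$ and
counters $p(t)$, all initially zero. The \emph{load} of a cell is
$\ell_e=\sum_sy(e,s)$, and its \emph{price} is $w_e=2^{\lfloor\ell_e/L\rfloor}$.
For a tuple $t$ with secret $s$, let $Y_t$ be the sum of $y(e,s)$ over the cells
that $t$ meets.

When $t$ arrives, repeat the following round as long as $Y_t<1$. Let $w$ be the
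least price of a cell met by $t$. Add $w$ to $p(t)$. For every cell $e$ met by $t$,
raise $y(e,s)$ so that $y(e,s)+2^{-n}$ is multiplied by $1+w/w_e$. Prices are those
at the start of the round.

Only weights below $1$ are raised, so $y(e,s)+2^{-n}$ stays in $[2^{-n},4]$. Each
round doubles one of these numbers, so the loop ends. Let $W_e$ be the final
prices, $\Phi=\sum_eW_e$ and $p=\sum_tp(t)$. Since
$\log(1+w/w_e)\ge w/w_e\ge w/W_e$, we have, for all $e$ and $s$,
\begin{equation}\label{dual}
\sum_{t\text{ meets }e,\ t\text{ has secret }s}p(t)\le(n+2)W_e.
\end{equation}
In one round, the increments $d_e$ of the loads satisfy $d_e\le2\le L$ and
$\sum_ew_ed_e\le w(Y_t+1)\le2w$. In particular a price at most doubles during a
round. Summing over all rounds, and writing $\ell_e$ for the final loads, we get
$$
2p\ \ge\ \frac12\sum_e\int_0^{\ell_e}2^{\lfloor u/L\rfloor}\,du
\ \ge\ \frac L2\sum_e(W_e-1)\ \ge\ \frac L2(\Phi-U).
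$$
If $\Phi\ge2U$, then $p\ge L\Phi/8$. Under the distribution $p(t)/p$, a forbidden
group guesses $s$ with probability at most $(n+2)\Phi/p$ by~\eqref{dual}, and (a)
holds. If $\Phi<2U$, then every load is at most $\gamma L$.

It remains to say how the lists are built, and to prove (b) in the second case.
Consider
$$
\Psi=\sum_{t\text{ not covered}}2^{\gamma Y_t}+\sum_e2^{|\Lambda(e)|-\gamma\ell_e},
$$
where the first sum ranges over all possible tuples, in $T$ or not. Initially
$\Psi\le2U$. Treat the increments of the weights one at a time. Suppose that
$y(e,s)$ grows by $d$, and let $z=2^{-\gamma d}$. If we appended $s$ to
$\Lambda(e)$ with probability $1-z$, each term of the first sum would keep its
value in expectation. The term of $e$ in the second sum would be multiplied in
expectation by at most $z(2-z)\le1$. So one of the two choices, to append or not,
does not increase $\Psi$. The algorithm makes that choice, which only requires a
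comparison of algebraic numbers.

Thus $\Psi\le2U<2^\gamma$ at all times. Every $t\in T$ ends with $Y_t\ge1$, so it
is covered. Also $|\Lambda(e)|\le\gamma\ell_e+\gamma$, which is at most
$\gamma^2L+\gamma$ in the second case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for $\kolm$]
Let $(s,a_1,\ldots,a_n)$ be $S$-bit strings with Kolmogorov gap $c\log(nS)$, and
let $k=\max_{A\in\Gamma}K(s|a_A,\Gamma)\le S+O(1)$. Let $T$ be the set of all
tuples $(s',a'_1,\ldots,a'_n)$ of $S$-bit strings with $K(s'|a'_A,\Gamma)\le k$ for
every $A\in\Gamma$. It can be enumerated given $\Gamma$, $S$ and $k$. Apply
Lemma~\ref{online} to this enumeration with $L=(n+2)2^{k+5}$.

Suppose that (b) holds. Then $s$ appears in $\Lambda(B,a_B)$ for some forbidden
$B$. Given $a_B$ and $\Gamma$, it is described by $S$, $k$ and its position in that
list. Hence $K(s|a_B,\Gamma)\le k+O(\log(nS))$, with a constant that depends only
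on the universal machine. For large $c$ this contradicts the gap.

So (a) holds. We get random variables for which a forbidden group guesses the
secret with probability at most $2^{-k-2}$, while each view of an authorized group
is compatible with fewer than $2^{k+1}$ secrets. Take
$q=\lceil5\log(1/\eta)\rceil$ independent copies, and define $a$ by
$2^{-a}=\eta2^{-q(k+1)}$. The first hypothesis of Lemma~\ref{hash} follows by
counting the compatible secrets. Guessing probabilities multiply, so
$\expect\,p(\varkappa|\sigma_B)\le2^{-q(k+2)}$. Markov's inequality then bounds the
probability in the second hypothesis by $2^{-q}\eta^{-4}\le\eta$. Therefore
$\perf(\Gamma)=O(nqS)=O(Sn^2\log n)$.

Conversely, let $S=\perf(\Gamma)$. For fixed decoders, perfect schemes form a
rational polytope. So there is a perfect scheme of size $S$ with rational
probabilities, and one can be found by search given $\Gamma$ and $S$. Use it to
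share $\ell$ uniform bits independently, and pad the secret with zeros to $\ell S$
bits. Every outcome satisfies $K(s|a_A,\Gamma)=O(\log(\ell S))$ for all
$A\in\Gamma$. For forbidden $B$, the secret is independent of $a_B$, so
$K(s|a_B,\Gamma)<\ell-n$ has probability less than $2^{-n}$. Some outcome avoids
all these events. Its Kolmogorov gap is at least $\ell-n-O(\log(\ell S))$, which
exceeds $c\log(n\ell S)$ for some $\ell=O(n+\log S)$.
\end{proof}

\section{Scaling up to long secrets}\label{sec:scaling}

Sharing a long secret bit by bit would pay the polynomial overhead for every bit.
A second construction makes the overhead additive.

\begin{theo}\label{long}
Let $(\varkappa,\sigma_1,\ldots,\sigma_n)$ have an $N$-bit secret, $S$-bit shares
and gap $g$, and let $0<\xi<1$. For every $\ell\ge1$, there is a perfect scheme for
$\Gamma$ with $\ell$-bit secrets in which the share of participant $i$ has length
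at most
$$
\Bigl(\frac{H(\sigma_i)}{g}+\xi\Bigr)\ell+\mathrm{poly}(n,N,S,1/g,1/\xi).
$$
The polynomial does not depend on $\Gamma$ or on the distribution.
\end{theo}

As $\ell\to\infty$, this gives the equality of limiting ratios that we credited
to~\cite{Peng}. Our point is that the second term is polynomial. The proof first
makes the leak small at every single view, and then removes it by erasing a few
blocks. In this section, inequalities between measures are pointwise, and
$H_i=H(\sigma_i)$.

\begin{lem}\label{pointwise}
Let $0<\zeta\le\min(1,g/4)$ and $0<\varepsilon\le1$. Let $k$ exceed a suitable
polynomial in $n,N,S,1/\zeta$ and $\log(1/\varepsilon)$, and put
$m=\lfloor k(g-3\zeta)\rfloor$. There are distributions $\nu$ and $\mu_s$,
$s\in\{0,1\}^m$, on tuples whose $i$-th coordinate lies in a fixed set of size at
most $2^{k(H_i+\zeta)}$, with two properties. Authorized groups recover $s$ from
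$\mu_s$ without error, and $|\pi_B\nu-\pi_B\mu_s|\le\varepsilon\,\pi_B\mu_s$ for
all $s$ and all forbidden $B$.
\end{lem}

\begin{proof}
Let $h=\max_{A\in\Gamma}H(\varkappa|\sigma_A)$. Replace the variables by $k$
independent copies, with joint law $p$. Call an outcome \emph{typical} if, for all
$i$, all $A\in\Gamma$ and all $B\notin\Gamma$,
$$
p(\sigma_i)\ge2^{-k(H_i+\zeta)},\qquad
p(\varkappa|\sigma_A)\ge2^{-k(h+\zeta)},\qquad
p(\varkappa|\sigma_B)\le2^{-k(h+g-\zeta)}.
$$
By~\eqref{bernstein}, used with $S$ in place of $N$ for the first condition,
typical outcomes have probability at least $3/4$.

Let $f$ be a random function of the secret with $d=\lceil k(h+\zeta)\rceil+n+2$
output bits. Say that an outcome \emph{collides} if, for some $A\in\Gamma$, another
secret with the same $f$-value has conditional probability at least
$2^{-k(h+\zeta)}$ given $\sigma_A$. Each outcome collides with probability at most
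$1/4$. So we can fix $f$ and one of its values such that the set $G$ of typical,
non-colliding outcomes with this value has $p(G)\ge2^{-d-1}$. On $G$, every
authorized group determines $\varkappa$.

As long as some set $G\cap\{\sigma_B=b\}$, with $B$ forbidden, is nonempty and has
probability less than $2^{-d-n-1}p(\sigma_B=b)$, delete it from $G$. Each pair
$(B,b)$ is used at most once, so the total mass deleted is less than $2^{-d-1}$ and
$G$ stays nonempty. Let $p'$ be $p$ conditioned on the final $G$. For every
forbidden view $b$ that is possible under $p'$, every secret has conditional
probability at most
$$
2^{d+n+1}\,2^{-k(h+g-\zeta)}\le2^{2n+4-k\zeta-m}.
$$
Color the secrets independently with uniform colors $s\in\{0,1\}^m$. By Chernoff's
bound, $p'(s|b)$ falls outside $(1\pm\varepsilon/3)2^{-m}$ with probability at most
$2\exp(-\varepsilon^22^{k\zeta-2n-4}/27)$. There are at most $2^{n+knS+kN}$ triples
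$(B,b,s)$, so for $k$ as stated some coloring works for all of them, including
$B=\emptyset$. Let $\nu$ be the law of the shares under $p'$, and let $\mu_s$ be
their law given the color $s$. Then $\pi_B\nu(b)/\pi_B\mu_s(b)=p'(s)/p'(s|b)$ lies
in $[1-\varepsilon,1+\varepsilon]$.
\end{proof}

Suppose now that each participant holds $q\ge n$ blocks, some of which may be
erased, that is, equal to $\bot$. Let $E$ be the following random operation. Each
participant who has fewer than $n$ erased blocks erases further ones, uniformly at
random and independently of the other participants, until exactly $n$ are erased.
Since $E$ acts on each participant separately, it preserves the relation $\equiv$.

\begin{lem}\label{erase}
Let $\varepsilon\le(3q)^{-2n^2}$. Let $\nu,\mu^1,\ldots,\mu^q$ be distributions on
tuples without erasures, with $|\pi_B\nu-\pi_B\mu^t|\le\varepsilon\,\pi_B\mu^t$ for
all $t$ and all forbidden $B$. Put $\bar\mu=\mu^1\otimes\cdots\otimes\mu^q$. Then
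there is a distribution $\lambda\equiv E(\nu^{\otimes q})$ whose support is
contained in that of $E\bar\mu$.
\end{lem}

\begin{proof}
On signed measures for one block, let $R_j$ erase coordinate $j$, and let
$P_W=\prod_{j\notin W}R_j$. These operators commute, and $R_j^2=R_j$. For a
forbidden $U$ and for $V\supsetneq U$, define
$$
\varphi^t_{U,U}(x)=\mu^t(x)\,\frac{\pi_U\nu(x_U)}{\pi_U\mu^t(x_U)},\qquad
\varphi^t_{U,V}=\prod_{j\in V\setminus U}(1-R_j)\;P_V(\nu-\varphi^t_{U,U}),
$$
where the first expression is $0$ if $\mu^t(x)=0$. We have
$|\varphi^t_{U,U}-\mu^t|\le\varepsilon\mu^t$ and $P_U(\nu-\varphi^t_{U,U})=0$.
Applying $1=\prod_{j\notin U}((1-R_j)+R_j)$ to $\nu-\varphi^t_{U,U}$ and expanding,
we get $\nu=\sum_{V\supseteq U}\varphi^t_{U,V}$.

Use this identity to expand $\nu^{\otimes q}$ block by block. Start with
$U_0=\emptyset$. In block $t$ take $U=U_{t-1}$, and let $U_t$ be the chosen $V$.
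Stop expanding a term as soon as $U_t$ is authorized. In such a term, every
$j\in U_t$ has a block that carries the factor $1-R_j$, so the marginal on any
group without $j$ is zero. A forbidden group misses some $j\in U_t$, so the term is
$\equiv0$. Hence
$$
\nu^{\otimes q}\equiv\varphi:=
\sum_{\emptyset=U_0\subseteq\cdots\subseteq U_q\notin\Gamma}\ \
\bigotimes_{t=1}^q\varphi^t_{U_{t-1},U_t}.
$$
The constant sequence contributes $\bar\mu$. Any other sequence has between $1$ and
$n$ strict inclusions $U\subsetneq V$. Expand each corresponding factor as
$\sum_{U\subseteq W\subseteq V}\pm P_W(\nu-\varphi^t_{U,U})$. Since $W$ is
forbidden, each summand has absolute value at most $2\varepsilon P_W\mu^t$.

This gives at most $(2q+1)^n$ terms in all, because a term is determined by saying,
for each participant, when it enters the sequence (if ever) and whether it belongs
to $W$ at that time. Each term is bounded in absolute value by
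$2\varepsilon(1+\varepsilon)^q\le4\varepsilon$ times the image of $\bar\mu$ under a
fixed pattern of at most $n$ erasures per participant. The operation $E$ turns this
image into a mixture of images of $\bar\mu$ under patterns with exactly $n$
erasures per participant. Each such pattern has weight
$\binom qn^{-n}\ge q^{-n^2}$ in $E\bar\mu$. Consequently
$$
|E\varphi-E\bar\mu|\le4\varepsilon(2q+1)^nq^{n^2}\,E\bar\mu\le E\bar\mu.
$$
So $\lambda=E\varphi$ is nonnegative and has the required support. It satisfies
$\lambda\equiv E(\nu^{\otimes q})$, and in particular its total mass is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{long}]
Take $q>n^2$ and $\varepsilon=(3q)^{-2n^2}$, and apply Lemma~\ref{pointwise} with
$k$ so large that $2^m\ge q$. Encode a secret of $\ell_0=(q-n^2)m$ bits as a word
$(s_1,\ldots,s_q)$ of a Reed--Solomon code of dimension $q-n^2$ over the field with
$2^m$ elements. Share it with the distribution that Lemma~\ref{erase} gives for
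$\mu^t=\mu_{s_t}$.

The forbidden marginals are those of $E(\nu^{\otimes q})$, whatever the secret. An
authorized group has at least $q-n^2$ blocks without erasures. It recovers $s_t$
from each of them, and hence the secret. The number of share bits per secret bit is
at most
$$
\frac{q}{q-n^2}\cdot\frac{k(H_i+\zeta)+2}{\lfloor k(g-3\zeta)\rfloor}.
$$
Since $H_i\le S$, this is at most $H_i/g+\xi$ when $1/\zeta$ and $q$, and then $k$,
are large enough polynomials in $n,N,S,1/g,1/\xi$. Then $\ell_0$ is polynomial too.
For an $\ell$-bit secret, pad it and use $\lceil\ell/\ell_0\rceil$ independent
copies of this scheme. The padding costs at most $(S/g+1)\ell_0$ bits per share.
\end{proof}

\section{Conclusion}

The families of access structures with shares of polynomial size are the same for
perfect schemes, statistical schemes, random variables with an entropy gap and a
secret of polynomial length, and individual strings with a logarithmic Kolmogorov
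gap. To show that a small perfect scheme exists, it is enough to exhibit one
suitable tuple of strings.

Two questions are left open. The worst ratio $\perf/\stat$ on $n$ participants is
at least $\Omega(\log n)$, by our first example, and at most $O(n^2\log n)$; we do
not know its true growth. Also, our efficient conversion needs an initial scheme
without error, and its dealer runs in polynomial time only in expectation. We do
not know whether either restriction can be removed.

\end{document}
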